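\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Relay Broadcast Channel with Confidential Messages: A Short Proof of the Inner Bounds and a Corrected Outer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai, Yu and Ma stated two inner bounds and one outer bound on the capacity-equivocation region of the discrete memoryless relay broadcast channel with confidential messages. We prove both inner bounds in full by one short argument. We take an ordinary code with no provision for secrecy, count the sequences that each receiver can observe, and relabel the messages. The outer bound is false as printed, and we give a counterexample. We prove it, up to closure, with one link of its Markov chain corrected. We also prove it, up to closure, with the printed chain when the relay's output is conditionally independent of the receivers' outputs given the inputs.
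\end{abstract}

\begin{IEEEkeywords}
Capacity-equivocation region, confidential messages, Marton coding, privacy amplification, relay broadcast channel.
\end{IEEEkeywords}

\section{Introduction}\label{secI}

Wyner \cite{Wy} found the trade-off between rate and equivocation for the degraded wiretap channel. Csisz\'ar and K\"orner \cite{CK} extended it to a general broadcast channel with one common and one confidential message. Liu et al. \cite{LMSY} allowed a confidential message for each receiver, and Xu et al. \cite{XCC} added a common message to that model. Both papers use double binning, in which Marton's bins \cite{Ma} correlate the two codewords and a second layer of bins provides secrecy.

For the relay channel \cite{CG}, Lai and El Gamal \cite{LG} showed that a trusted relay can improve secrecy, either by decoding and forwarding (DF) or by sending independent codewords as noise. Oohama \cite{Oo} and Ekrem and Ulukus \cite{EU} studied relays that are themselves eavesdroppers. Dai, Yu and Ma \cite{DYM} joined the two lines of work in the relay broadcast channel with confidential messages (RBC-CM). Their main results are an outer bound, a DF inner bound, and a generalized noise-and-forward (GNF) inner bound.

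The delicate step in double binning is the secrecy analysis, because the encoder's choice of one codeword depends on the other. Goldfeld, Kramer and Permuter \cite{GKP} pointed out that several earlier proofs need the chosen index to be nearly uniform given the codebook. For the channel without a relay, they obtained this from a likelihood encoder and a uniform approximation lemma. Belzig et al. \cite{BGSS} recently treated two confidential messages, with quantum outputs and strong secrecy, through a bipartite resolvability theorem. For related models, Yassaee, Aref and Gohari \cite{YAG} instead compare the code in total variation with an auxiliary source coding protocol, then remove its shared randomness and eliminate its binning rates.

In this paper we show that the inner bounds of \cite{DYM} need none of these tools. Without a relay or a common message, the whole idea is the identity
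\[
I(V_1;Y)-I(V_1;V_2)-I(V_1;Z|V_2)
=\big[I(V_1;Y)+I(V_2;Z)-I(V_1;V_2)\big]-I(V_1,V_2;Z).
\]
The left side is the equivocation to be proved at receiver 2, who observes $Z$. The bracket is Marton's sum rate, and the last term bounds what $Z$ can reveal about the two messages \emph{together}. Receiver 2 decodes its own message, so all of its remaining uncertainty concerns the other one. The messages are uniform by definition, so it does not matter how the encoder chooses among typical codewords. One hashing step then gathers the uncertainty into a secret prefix of the message. The proof uses only elementary typicality. It has no secrecy bins, no mutual or soft covering lemma, and no Fourier--Motzkin elimination.

The ingredients are known. Subtracting the eavesdropper's information from the code rate goes back to \cite{Wy}. The hashing step is privacy amplification \cite{BBCM}. Attaching it to an ordinary code is the modular approach surveyed in \cite{TV}, and the closest work of this kind is that of Matsumoto and Hayashi \cite{MH}, for one confidential message. Our underlying codes are the usual ones of \cite{Ma,KGG,LG}. The contribution here is to apply the count to both private messages at once, which removes the need to analyze Marton's selection and treats DF and GNF together.

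The outer bound of \cite{DYM} cannot be proved as printed, because it is false. We give a counterexample and a short proof of a corrected statement, which retains every inequality. We do not treat the degraded and Gaussian special cases of \cite{DYM}.

All alphabets are finite and logarithms are binary. We write $Y^i=(Y_1,\dots,Y_i)$ and $Z_i^N=(Z_i,\dots,Z_N)$ for sequences, $Y_{1,i}$ for the relay's output at time $i$, and $r^+=\max\{r,0\}$.

Section \ref{secII} states the model and the three bounds. Section \ref{secIII} gives the counterexample, and Section \ref{secIV} concludes. The proofs of the bounds are in the two appendices.

\section{Problem formulation and the main results}\label{secII}

The channel $p(y,y_1,z|x,x_1)$ is memoryless. The transmitter sends $X$ and the relay sends $X_1$. Receiver 1, the relay and receiver 2 observe $Y$, $Y_1$ and $Z$, respectively.

\begin{definition}(\textbf{Code})
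The messages $W_0,W_1,W_2$ are independent and uniform. A stochastic encoder maps them to $X^N$. The relay input $X_{1,i}$ is a function of $Y_{1,1},\dots,Y_{1,i-1}$ and of the relay's private randomness. Receiver 1 estimates $(W_0,W_1)$ from $Y^N$, and receiver 2 estimates $(W_0,W_2)$ from $Z^N$.
\end{definition}

\begin{definition}(\textbf{Achievability})
A nonnegative quintuple $(R_0,R_1,R_2,R_{e1},R_{e2})$ is achievable if there are codes of lengths $N=1,2,\dots$ whose error probabilities vanish, with $H(W_t)/N\to R_t$ for $t=0,1,2$ and
\[
\liminf_N \tfrac1N H(W_1|Z^N)\ge R_{e1},\qquad \liminf_N \tfrac1N H(W_2|Y^N)\ge R_{e2}.
\]
\end{definition}

The set $\mathcal R^{(A)}$ of achievable quintuples is closed by a diagonal argument and convex by time sharing. In every distribution below, the law of $(Y,Y_1,Z)$ given $(X,X_1)$ is the channel.

We begin with the outer bound. Its inequalities, taken from \cite[Theorem 1]{DYM}, are $R_{e1}\le R_1$, $R_{e2}\le R_2$ and
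\begin{equation}\label{outer}
\begin{aligned}
R_0&\le\min\{I(U,U_1;Y),\,I(U;Y,Y_1|U_1),\,I(U,U_2;Z),\,I(U;Z,Y_1|U_2)\},\\
R_0+R_1&\le\min\{I(U,U_1,V_1;Y),\,I(U,V_1;Y,Y_1|U_1)\},\\
R_0+R_2&\le\min\{I(U,U_2,V_2;Z),\,I(U,V_2;Z,Y_1|U_2)\},\\
R_0+R_1+R_2&\le I(U,U_2,V_1;Y,Y_1|U_1)+I(V_2;Z,Y_1|U,U_1,U_2,V_1),\\
R_0+R_1+R_2&\le I(U,U_1,V_2;Z,Y_1|U_2)+I(V_1;Y,Y_1|U,U_1,U_2,V_2),\\
R_{e1}&\le\min\{I(V_1;Y|U,V_2)-I(V_1;Z|U,V_2),\,I(V_1;Y|U)-I(V_1;Z|U)\},\\
R_{e2}&\le\min\{I(V_2;Z|U,V_1)-I(V_2;Y|U,V_1),\,I(V_2;Z|U)-I(V_2;Y|U)\}.
\end{aligned}
\end{equation}
The Markov chain printed there is
\begin{equation}\label{printed}
U\to(U_1,U_2,V_1,V_2)\to(X,X_1)\to(Y,Y_1,Z).
\end{equation}

\begin{theorem}\label{T1}
\textbf{(Outer bound)} The region $\mathcal R^{(A)}$ lies in the closure of the set of quintuples that satisfy these inequalities for some distribution with
\begin{equation}\label{corrected}
U\to(U_1,U_2,V_1,V_2)\to(X,X_1,Y_1)\to(Y,Z).
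\end{equation}
If $p(y,y_1,z|x,x_1)=p(y_1|x,x_1)\,p(y,z|x,x_1)$, the same holds with \eqref{printed} in place of \eqref{corrected}. In both statements $U_1$ and $U_2$ may be taken constant.
\end{theorem}

\begin{IEEEproof}
All the inequalities follow from Fano's inequality and one telescoping sum. See Appendix \ref{appA}.
\end{IEEEproof}

\begin{remark}
We take the closure because the auxiliary alphabets are not bounded in size. The auxiliary variables in the proof are the usual ones for the broadcast channel \cite{NG,XCC}. Placing the relay's output in the conditioning, as in \eqref{corrected}, follows \cite{Oo} and \cite[Theorem 2]{EU}.
\end{remark}

We now turn to the inner bounds, which have a common form. Each specifies a variable $S$ and two numbers $I_0$ and $\rho$. Put
\begin{gather*}
I_1=I(V_1;Y|U,X_1),\qquad I_2=I(V_2;Z|S),\qquad I_3=I(V_1;V_2|S),\qquad \sigma=I_1+I_2-I_3,\\
e_1=\rho+I_1-I_3-I(X_1,V_1;Z|S,V_2),\qquad e_2=I_2-I_3-I(V_2;Y|U,X_1,V_1).
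\end{gather*}
Let $\mathcal P$ be the set of nonnegative quintuples such that, for $t=1,2$,
\begin{equation}\label{poly}
R_0\le I_0,\qquad R_0+R_t\le I_0+I_t,\qquad R_0+R_1+R_2\le I_0+\sigma,\qquad R_{et}\le\min\{R_t,e_t\}.
\end{equation}

\begin{theorem}\label{T2}
\textbf{(Inner bound 1: DF strategy)} For every distribution $P_{U,V_1,V_2,X,X_1}\,p(y,y_1,z|x,x_1)$, we have $\mathcal P\subseteq\mathcal R^{(A)}$ with
\[
S=(U,X_1),\qquad I_0=\min\{I(U;Y_1|X_1),\,I(U,X_1;Y),\,I(U,X_1;Z)\},\qquad\rho=0.
\]
\end{theorem}

\begin{theorem}\label{T3}
\textbf{(Inner bound 2: GNF strategy)} For every distribution $P_{U,V_1,V_2,X}\,P_{X_1}\,p(y,y_1,z|x,x_1)$, we have $\mathcal P\subseteq\mathcal R^{(A)}$ with
\[
S=U,\qquad I_0=\min\{I(U;Y|X_1),\,I(U;Z)\},\qquad \rho=\min\{I(X_1;Z|U,V_1,V_2),\,I(X_1;Y)\}.
\]
The same holds with the roles of the two receivers exchanged. Hence the closed convex hull of all these sets lies in $\mathcal R^{(A)}$.
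\end{theorem}

\begin{IEEEproof}[Proof of Theorems \ref{T2} and \ref{T3}]
Let $A=(U,X_1,V_1,V_2)$. In both cases the chain rule gives
\begin{equation}\label{key}
e_1=\sigma+\rho-I(A;Z|S),\qquad e_2=\sigma-I(A;Y|U,X_1).
\end{equation}
Appendix \ref{appB} builds a reliable code with private sum rate $\sigma$ and relay noise rate $\rho$, and obtains \eqref{key} by counting.
\end{IEEEproof}

\begin{remark}
Theorem \ref{T2} is \cite[Theorem 2]{DYM}. Theorem \ref{T3} is \cite[Theorem 3]{DYM} without the side condition $I(X_1;Y)>I(X_1;Z|U,V_2)$ and its mirror image, which the proof does not use. Setting $R_{et}=R_t$ gives the inner bounds on the secrecy capacity region.
\end{remark}

\section{A counterexample to the printed outer bound}\label{secIII}

Let $X$ and $X_1$ be bits. At each use the channel draws two fresh independent fair bits $\Theta_1,\Theta_2$ and outputs
\[
Y=(X_1,\Theta_1),\qquad Z=(X_1,\Theta_2),\qquad Y_1=(X,\Theta_1,\Theta_2).
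\]

\begin{proposition}
For this channel $(\frac13,\frac13,\frac13,\frac13,\frac13)$ is achievable, whereas \eqref{outer} and \eqref{printed} force $R_{e1}\le0$ and $R_{e2}\le 0$.
\end{proposition}

\begin{IEEEproof}
The transmitter sends uncoded bits of $W_0$, $W_1$ and $W_2$ in rotation. At time $i+1$ the relay sends $X_i$ if that bit belongs to $W_0$. It sends $X_i\oplus\Theta_{t,i}$ if the bit belongs to $W_t$, $t=1,2$. Receiver $t$ knows $\Theta_{t,i}$ and decodes without error. For the other receiver $\Theta_{t,i}$ is a one-time pad, so its entire observation is independent of $W_t$.

Under \eqref{printed}, however, $(\Theta_1,\Theta_2)$ is independent of $(U,V_1,V_2,X_1)$. Thus $I(V_t;Y|U)=I(V_t;X_1|U)=I(V_t;Z|U)$ for $t=1,2$, and the last two lines of \eqref{outer} give $R_{et}\le0$.
\end{IEEEproof}

\begin{remark}
The example uses the familiar fact that shared channel noise is a secret key \cite{Mau}. The proof in \cite{DYM} fails at its last step, where \eqref{printed} is asserted. Its auxiliary variables contain future outputs, and these depend on the present noise through the relay. The same channel contradicts the equivocation bound of \cite[Theorem 1]{LG}, which uses the same form of chain.
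\end{remark}

\section{Conclusion}\label{secIV}

The DF and GNF inner bounds for the discrete memoryless RBC-CM follow from ordinary codes at Marton's sum rate, one count, and a relabeling of the messages. The outer bound holds, up to closure, under the chain \eqref{corrected}. The printed chain \eqref{printed} is valid when the relay's output is conditionally independent of the receivers' outputs given the inputs, and it fails in general.

\appendices
\renewcommand{\theequation}{\Alph{section}\arabic{equation}}

\section{Proof of Theorem \ref{T1}}\label{appA}

Take a sequence of codes that achieves the quintuple. Let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Let $X,X_1,Y,Y_1,Z$ be the symbols at time $J$, and put
\[
T=(J,Y^{J-1},Z_{J+1}^N),\qquad U=(W_0,T),\qquad V_1=(U,W_1),\qquad V_2=(U,W_2).
\]
Let $W'$ and $W''$ be any collections of messages. The chain rule, run forward for $Y^N$ and backward for $Z^N$, gives
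\begin{equation}\label{A1}
I(W';Y^N)\le N I(W',T;Y),\qquad I(W';Z^N)\le N I(W',T;Z).
\end{equation}
We also use the identity of \cite{CK} in telescoping form \cite{Kr}:
\begin{align*}
H(Y^N|W')-H(Z^N|W')&=\sum_{i=1}^N\big[H(Y^i,Z_{i+1}^N|W')-H(Y^{i-1},Z_i^N|W')\big]\\
&=N\big[H(Y|W',T)-H(Z|W',T)\big].
\end{align*}
Subtracting the same identity with $(W',W'')$ in place of $W'$ yields
\begin{equation}\label{A2}
I(W'';Y^N|W')-I(W'';Z^N|W')=N\big[I(W'';Y|W',T)-I(W'';Z|W',T)\big].
\end{equation}

\textbf{(Rates)} Write $\lesssim$ for an inequality that holds up to $o(N)$. By Fano's inequality and \eqref{A1},
\[
NR_0\lesssim N\min\{I(U;Y),I(U;Z)\},\quad N(R_0+R_1)\lesssim NI(V_1;Y),\quad N(R_0+R_2)\lesssim NI(V_2;Z).
\]
By Fano's inequality, \eqref{A1} and \eqref{A2},
\begin{align*}
N(R_0+R_1+R_2)&\lesssim I(W_0,W_1;Y^N)+I(W_2;Z^N|W_0,W_1)\\
&=I(W_0,W_1,W_2;Y^N)+I(W_2;Z^N|W_0,W_1)-I(W_2;Y^N|W_0,W_1)\\
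&\le N\big[I(V_1,V_2;Y)+I(V_2;Z|V_1)-I(V_2;Y|V_1)\big]\\
&=N\big[I(V_1;Y)+I(V_2;Z|V_1)\big].
\end{align*}

\textbf{(Equivocations)} Let $W'$ be $W_0$ or $(W_0,W_2)$, so that $(W',T)$ is $U$ or $V_2$. Receiver 2 decodes $W'$ and receiver 1 decodes $W_1$. Hence
\begin{align*}
NR_{e1}\lesssim H(W_1|W',Z^N)&\lesssim I(W_1;Y^N|W')-I(W_1;Z^N|W')\\
&=N\big[I(V_1;Y|W',T)-I(V_1;Z|W',T)\big].
\end{align*}
The other sum-rate bound and the bounds on $R_{e2}$ are symmetric, and $R_{et}\le R_t$ is immediate.

Take $U_1$ and $U_2$ constant. Adjoining $Y_1$ to an output cannot decrease a mutual information. So the bounds just obtained imply \eqref{outer} once a common $o(1)$ term is subtracted from all five coordinates.

\textbf{(Markov chains)} The variable $U$ is a function of $V_1$, which gives the first link. The joint law of the code factors as
\[
p(w_0,w_1,w_2,x^N)\prod_{i=1}^N p(x_{1,i}|x_1^{i-1},y_1^{i-1})\,p(y_{1,i}|x_i,x_{1,i})\,p(y_i,z_i|x_i,x_{1,i},y_{1,i}).
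\]
The pair $(y_i,z_i)$ occurs in only one factor, and the form of that factor does not depend on $i$. This gives \eqref{corrected}.

If the channel has the stated product form, that factor is $p(y_i,z_i|x_i,x_{1,i})$, so $(U,V_1,V_2)\to(X,X_1)\to(Y,Z)$. The bounds displayed above do not involve $Y_1$. We may therefore draw $Y_1$ afresh from $p(y_1|x,x_1)$ before adjoining it, and then \eqref{printed} holds. \hfill$\blacksquare$

\section{Proof of Theorems \ref{T2} and \ref{T3}}\label{appB}

We first prove the form of privacy amplification \cite{BBCM} that we need.

\begin{lemma}\label{hash}
Let $M$ be a random string of $L$ bits, $Z$ a finite random variable, and $G$ an event of probability $\gamma>0$. Suppose that for an integer $0\le\ell\le L$,
\[
\sum_z\max_m\Pr\{M=m,Z=z,G\}\le2^{-\ell}.
\]
Then there is a permutation $\pi$ of $\{0,1\}^L$ such that the first $\ell$ bits $F$ of $\pi(M)$ satisfy $I(F;Z)\le(1-\gamma)\ell+1$.
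\end{lemma}

\begin{IEEEproof}
Let $\mu$ denote probability conditioned on $G$. A uniformly random $\pi$ gives two distinct strings the same prefix with probability at most $2^{-\ell}$. Hence some $\pi$ has
\[
\sum_z\mu(z)\sum_f\mu(f|z)^2\le\sum_z\mu(z)\sum_m\mu(m|z)^2+2^{-\ell}\le2^{-\ell}(1/\gamma+1).
\]
By Jensen's inequality, $H(F|Z,G)\ge\ell-\log(1+1/\gamma)$. Since $(1+1/\gamma)^\gamma\le2$, we get $H(F|Z)\ge\gamma H(F|Z,G)\ge\gamma\ell-1$.
\end{IEEEproof}

Fix a distribution $P$ as in either theorem. A tuple of words of length $n$ is $\epsilon$-typical if its empirical distribution is within a factor $1\pm\epsilon$ of the corresponding marginal of $P$. Fix a small $\delta>0$. If $\epsilon$ is small enough, $0<\epsilon'<\epsilon''\le\epsilon$ are fixed, and $n$ is large, the following standard facts hold for any groups $Q_1,Q_2,Q_3$ of our variables \cite[Ch.~2]{EK}.
\begin{itemize}
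\item[(T1)] An $\epsilon$-typical pair has $\prod_iP(q_{2,i}|q_{1,i})=2^{-n(H(Q_2|Q_1)\pm\delta/2)}$. So at most $2^{n(H(Q_2|Q_1)+\delta/2)}$ words are $\epsilon$-typical with a given $q_1^n$.
\item[(T2)] If $q_1^n$ is $\epsilon'$-typical and $Q_2^n$ is drawn from it through $P_{Q_2|Q_1}$, then the pair is $\epsilon''$-typical with probability tending to 1, uniformly in $q_1^n$.
\item[(T3)] If $Q_3^n$ is drawn from $q_1^n$ through $P_{Q_3|Q_1}$, then $(q_1^n,q_2^n,Q_3^n)$ is $\epsilon''$-typical with probability at most $2^{-n(I(Q_2;Q_3|Q_1)-\delta/2)}$. This probability is at least $2^{-n(I(Q_2;Q_3|Q_1)+\delta/2)}$ if $(q_1^n,q_2^n)$ is $\epsilon'$-typical.
\end{itemize}

We may assume that $\mathcal P$ is nonempty, so $e_1,e_2\ge0$. In both theorems $\rho\le I(X_1,V_1;Z|S,V_2)$, and therefore
\begin{equation}\label{B1}
0\le e_t\le I_t-I_3,\qquad t=1,2.
\end{equation}
Let $(r_1,r_2)$ be one of the two corners $(I_1,I_2-I_3)$ and $(I_1-I_3,I_2)$.

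\textbf{Code Construction:} Let $\mathcal I(r)$ be the set of binary strings of length $\lceil n(r-2\delta)^+\rceil$. A block of length $n$ has a common index $j\in\mathcal I(I_0)$, private indices $m_t\in\mathcal I(r_t)$, and a relay index $k$. The index $k$ ranges over $\mathcal I(I_0)$ for DF and over $\mathcal I(\rho)$ for GNF. Draw the following words independently and memorylessly.
\begin{itemize}
\item Draw $x_1(k)$ from $P_{X_1}$.
\item For DF, draw $u(j,k)$ from $x_1(k)$ through $P_{U|X_1}$, and put $s=(u(j,k),x_1(k))$. For GNF, draw $s=u(j)$ from $P_U$.
\item For each index of $s$, each $t$ and each $m_t$, draw a list of words $v_t$ from $s$ through $P_{V_t|S}$. At the first corner, the lists have one word for $t=1$ and $\lceil2^{n(I_3+\delta)}\rceil$ words for $t=2$. At the second corner the sizes are exchanged.
\end{itemize}

\textbf{Encoding:} Use $B$ blocks, so that $N=Bn$, and fix $j_0$ and $j_B$ in advance. The code carries the independent uniform strings
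\[
M_0=(j_1,\dots,j_{B-1}),\qquad M_t=(m_{t,1},\dots,m_{t,B}),\quad t=1,2.
\]
For DF, put $k_b=j_{b-1}$ and let $K$ be empty. For GNF, the relay draws $K=(k_1,\dots,k_B)$ uniformly.

In each block the transmitter takes, from the lists of $m_1$ and $m_2$, the first pair $(v_1,v_2)$ that is $\epsilon/2$-typical with $s$. If there is none, it takes the first word of each list. It generates its input through $P_{X|S,V_1,V_2}$. The relay sends $x_1(k)$, using for DF its own estimate of $k$.

\textbf{Decoding:} Each row of the table is a test that looks for an index making the listed tuple $\epsilon$-typical. A private index passes if some word in its list does.
\begin{center}
\begin{tabular}{llllll}
\hline
Scheme&Node&Knows&Finds&Tuple&Exponent\\
\hline
DF&relay&$k$&$j$&$(u,x_1,y_1)$&$I(U;Y_1|X_1)$\\
DF&receiver 1&$j$&$k$&$(u,x_1,y)$&$I(U,X_1;Y)$\\
DF&receiver 2&$j$&$k$&$(u,x_1,z)$&$I(U,X_1;Z)$\\
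GNF&receiver 1&--&$k$&$(x_1,y)$&$I(X_1;Y)$\\
GNF&receiver 1&$k$&$j$&$(u,x_1,y)$&$I(U;Y|X_1)$\\
GNF&receiver 2&--&$j$&$(u,z)$&$I(U;Z)$\\
both&receiver 1&$j,k$&$m_1$&$(u,x_1,v_1,y)$&$I_1$\\
both&receiver 2&index of $s$&$m_2$&$(s,v_2,z)$&$I_2$\\
GNF&(analysis only)&$j,m_1,m_2$&$k$&$(u,x_1,v_1,v_2,z)$&$I(X_1;Z|U,V_1,V_2)$\\
\hline
\end{tabular}
\end{center}
For DF, the relay works forward from $j_0$ and the receivers work backward from $j_B$.

Consider first the ideal system in which the relay is given the true $k_b$. Let $G$ be the event that two things hold in every block:
\begin{itemize}
\item the tuple $(u,x_1,v_1,v_2,y,y_1,z)$ is $\epsilon$-typical;
\item every test, given the true known indices, has the true index as its only solution.
\end{itemize}
Averaged over codebooks, $\Pr(G)\to1$ as $n\to\infty$ with $B$ fixed. Indeed, $s$ and the word in the short list are $\epsilon/3$-typical with high probability. By (T3), the long list then contains a suitable partner except with probability $\exp(-2^{n\delta/2})$. By (T2), the whole tuple is typical with high probability, so the true indices pass.

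Next consider a test with exponent $E$. A word attached to a wrong index is independent of the output and of the known words, given the word (if any) from which it was drawn. In the second and third rows, the pair $(u,x_1)$ counts as one word. By (T3), each wrong word passes with probability at most $2^{-n(E-\delta/2)}$; for GNF we use here that $X_1$ is independent of $(U,V_1,V_2)$. There are at most $4\cdot2^{n(E-\delta)}$ wrong words, and none if the index set is a singleton. The union bound finishes the claim.

Fix a codebook with $\Pr(G)\ge1-\delta$. On $G$ the real relay never errs. So every outcome in $G$ has the same probability in the real system as in the ideal one, and on $G$ both receivers decode correctly.

\textbf{Equivocation Analysis:} Let $\mathcal M_t$ and $\mathcal K$ be the ranges of $M_t$ and $K$. The tuple $(M_0,M_1,M_2,K)$ is uniform and fixes the sequence of intended inputs $A=(U,X_1,V_1,V_2)$.

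On $G$, the output $Z^N$ determines $M_0$ and $M_2$. Together with $M_1$ it also determines $K$, by the last row of the table. So at most one value of $(M_0,M_1,M_2,K)$ contributes to the following probability, and (T1) gives
\[
\Pr\{M_1=m,Z^N=z^N,G\}\le\frac{2^{-N(H(Z|A)-\delta/2)}}{|\mathcal M_0||\mathcal M_1||\mathcal M_2||\mathcal K|}.
\]
The string $M_0$ fixes the sequence of $S$. By (T1), at most $|\mathcal M_0|\,2^{N(H(Z|S)+\delta/2)}$ sequences $z^N$ occur in $G$. Multiplying the two bounds and using \eqref{key},
\begin{equation}\label{B2}
\sum_{z^N}\max_m\Pr\{M_1=m,Z^N=z^N,G\}\le\frac{2^{N(I(A;Z|S)+\delta)}}{|\mathcal M_1||\mathcal M_2||\mathcal K|}\le2^{-N(e_1-7\delta)}.
\end{equation}

Likewise, on $G$ the output $Y^N$ determines $M_0$, $M_1$ and $K$. The pair $(M_0,K)$ fixes the sequence of $(U,X_1)$, so at most $|\mathcal M_0||\mathcal K|\,2^{N(H(Y|U,X_1)+\delta/2)}$ sequences $y^N$ occur in $G$. The same count gives
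\begin{equation}\label{B3}
\sum_{y^N}\max_m\Pr\{M_2=m,Y^N=y^N,G\}\le\frac{2^{N(I(A;Y|U,X_1)+\delta)}}{|\mathcal M_1||\mathcal M_2|}\le2^{-N(e_2-5\delta)}.
\end{equation}

Apply Lemma \ref{hash} to each $M_t$ with $\ell_t=\lfloor N(e_t-7\delta)^+\rfloor$. Its hypothesis holds by \eqref{B2} and \eqref{B3}, or trivially if $\ell_t=0$. By \eqref{B1}, $\ell_t$ is at most the length of $M_t$. Rename $\pi_t(M_t)$ as $M_t$; this changes neither the uniformity of the messages nor the error probability.

Now choose $\delta$ small and $B$ large, and leave fewer than $B$ channel uses idle if $B$ does not divide $N$. We have proved the following for both corners.
\begin{itemize}
\item[$(*)$] For every $\eta>0$ and all large $N$, there is a code with error probability at most $\eta$ whose strings $M_0,M_1,M_2$ have at least $N(I_0-\eta)$, $N(r_1-\eta)$, $N(r_2-\eta)$ bits. For $t=1,2$, the string $M_t$ has a prefix $F_t$ of at least $N(e_t-\eta)$ bits, with $I(F_1;Z^N)\le N\eta$ and $I(F_2;Y^N)\le N\eta$.
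\end{itemize}
Time sharing extends $(*)$ to every $(r_1,r_2)$ on the segment between the corners. The two prefixes are joined and moved to the front, and their leakages add.

\textbf{Placing the Messages:} Given a quintuple in $\mathcal P$, put
\[
r_1=\max\{I_1-I_3,\;R_0+R_1-I_0\},\qquad r_2=\sigma-r_1=\min\{I_2,\;\sigma+I_0-R_0-R_1\}.
\]
By \eqref{poly}, $r_1\le I_1$, so this point lies on the segment. Also $R_0+R_t-r_t\le I_0$ for both $t$. For $t=1$ this is the definition, and for $t=2$ it follows from \eqref{poly}. Together with $R_0\le I_0$ and the sum-rate bound, this gives
\begin{equation}\label{B4}
R_0+(R_1-r_1)^++(R_2-r_2)^+\le I_0.
\end{equation}

Take the code in $(*)$, and let $W_t$ consist of $\lfloor N(R_t-2\eta)^+\rfloor$ bits for $t=0,1,2$. Write $W_1$ into $M_1$ and $W_2$ into $M_2$, starting from the left. Write $W_0$ and any overflow into $M_0$, where they fit by \eqref{B4}. Fill all unused positions with fresh fair bits. The strings $M_0,M_1,M_2$ are again independent and uniform, so $(*)$ applies and both receivers recover their messages.

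Since $R_{e1}\le\min\{R_1,e_1\}$, the strings $W_1$ and $F_1$ share a prefix of at least $N(R_{e1}-2\eta)-1$ bits. Therefore
\[
H(W_1|Z^N)\ge N(R_{e1}-2\eta)-1-I(F_1;Z^N)\ge N(R_{e1}-3\eta)-1,
\]
and the same argument applies to $H(W_2|Y^N)$. Letting $\eta\to0$ proves $\mathcal P\subseteq\mathcal R^{(A)}$. The remaining claims of Theorem \ref{T3} follow from the symmetry of the model and the fact that $\mathcal R^{(A)}$ is closed and convex. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Wy} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, no. 8, pp. 1355--1387, 1975.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 3, pp. 339--348, 1978.

\bibitem{LMSY} R. Liu, I. Mari\'c, P. Spasojevi\'c, and R. D. Yates, ``Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions,'' arXiv:cs/0702099.

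\bibitem{XCC} J. Xu, Y. Cao, and B. Chen, ``Capacity bounds for broadcast channels with confidential messages,'' arXiv:0805.4374.

\bibitem{Ma} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 3, pp. 306--311, 1979.

\bibitem{CG} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 5, pp. 572--584, 1979.

\bibitem{LG} L. Lai and H. El Gamal, ``The relay-eavesdropper channel: Cooperation for secrecy,'' arXiv:cs/0612044.

\bibitem{Oo} Y. Oohama, ``Relay channels with confidential messages,'' arXiv:cs/0611125.

\bibitem{EU} E. Ekrem and S. Ulukus, ``Secrecy in cooperative relay broadcast channels,'' arXiv:0811.1317.

\bibitem{DYM} B. Dai, L. Yu, and Z. Ma, ``Relay broadcast channel with confidential messages,'' arXiv:1312.6784.

\bibitem{GKP} Z. Goldfeld, G. Kramer, and H. H. Permuter, ``Broadcast channels with privacy leakage constraints,'' arXiv:1504.06136.

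\bibitem{BGSS} P. Belzig, S. Ghosal, F. Salek, and G. Smith, ``Quantum broadcast channels with mutually confidential messages,'' arXiv:2609.26750.

\bibitem{YAG} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' arXiv:1203.0730.

\bibitem{BBCM} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 6, pp. 1915--1923, 1995.

\bibitem{TV} H. Tyagi and A. Vardy, ``Universal hashing for information theoretic security,'' arXiv:1412.4958.

\bibitem{MH} R. Matsumoto and M. Hayashi, ``Strong security and separated code constructions for the broadcast channels with confidential messages,'' arXiv:1010.0743.

\bibitem{KGG} G. Kramer, M. Gastpar, and P. Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 9, pp. 3037--3063, 2005.

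\bibitem{NG} C. Nair and A. El Gamal, ``An outer bound to the capacity region of the broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 1, pp. 350--355, 2007.

\bibitem{Mau} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, pp. 733--742, 1993.

\bibitem{Kr} G. Kramer, ``Teaching IT: An identity for the Gelfand--Pinsker converse,'' \emph{IEEE Inf. Theory Soc. Newsletter}, vol. 61, no. 4, 2011.

\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

\end{thebibliography}

\end{document}
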